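\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ex}{\mathrm{ex}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\proof}{\textbf{Proof:\;\;}}
\newcommand{\qed}{\hfill $\blacksquare$\par\medskip}

\begin{document}

\title{Large distortion dimension reduction with few extra dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $D\geq2$ and let $W_1,\ldots,W_p$ be $k$-dimensional affine subspaces of $\mathbb{R}^n$. A matrix $H$ for which
\[
  \frac1D\|x-y\|_2\leq\|Hx-Hy\|_2\leq\|x-y\|_2\qquad(x,y\in W_l,\ 1\leq l\leq p)
\]
has at least $k$ rows. We ask how many further rows are needed when $H$ may depend on the subspaces. We show that the answer changes at exactly $p=D^2$. If $p\leq D^2$ then $p-1$ further rows suffice, however large $k$ is. If $p>D^2$ then $\lfloor k/D^2\rfloor$ of them may be necessary. For large $D$ and $p\geq D^3$ we determine their number up to an absolute constant, for every $k$. We also show that, as $k\to\infty$ and then $p\to\infty$, the Gaussian number of rows $\big(\frac{D+1}{D-1}\big)^2k$ is asymptotically optimal among all matrices.
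\end{abstract}

\section{Introduction}
Dimension reduction in Hilbert space goes back to the lemma of Johnson and Lindenstrauss \cite{jl} on finite sets. Dmitriyuk and Gordon treated finite families of affine subspaces and large distortions, first with Gaussian matrices \cite{dg2} and then with a wider class of random matrices \cite{dg3}. Call a linear map $H:\ell_2^n\longrightarrow\ell_2^m$ a \textit{$D$-embedding} of $\{W_l\}_{l=1}^p$ if it satisfies the inequalities in the abstract. The main result of \cite{dg3} reads:

\begin{theorem}\label{ref}
Let $\Gamma$ be an $m\times n$ matrix whose rows are i.i.d., centered, isotropic and subgaussian, with uniformly bounded one-dimensional marginal densities. Let $D$ be large enough in terms of the subgaussian and density bounds, and let $m\geq5\big(k+\frac{\ln p}{\ln D}\big)$. Then for any $p$ affine subspaces of dimension at most $k$, with probability at least $1-2D^{-m/5}$ a multiple of $\Gamma$ is a $D$-embedding of them.
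\end{theorem}

The order $k+\frac{\ln p}{\ln D}$ cannot be improved \cite{dg2}. But $k$ dimensions are needed merely for injectivity, so the price of keeping the distortion below $D$ is the \textit{excess} $m-k$. When $k$ is the larger term, an estimate of $m$ up to a constant factor does not determine this price. A Gaussian matrix needs asymptotically $\big(\frac{D+1}{D-1}\big)^2k$ rows, an excess of about $4k/D$, even for one subspace, although one subspace can be embedded with no excess at all. How many subspaces does it take to force an excess which grows with $k$?

Let $\ex(k,p,D)$ be the least excess that suffices for all families of $p$ subspaces of dimension at most $k$. Our main result, Theorem \ref{main}, gives the exact answer. For every $D\geq2$,
\[
  \ex(k,p,D)\leq p-1\quad\mbox{if }p\leq D^2,\qquad
  \ex(k,p,D)\geq\Big\lfloor\frac{k}{D^2}\Big\rfloor\quad\mbox{if }p>D^2.
\]
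The upper bound is attained by an orthogonal projection. We prove that any $p$ subspaces of dimension $k$ admit a subspace $E$ of dimension at most $k+p-1$ such that $\|P_Ex\|_2\geq\|x\|_2/\sqrt p$ on their union.

Soon after this threshold, random matrices become optimal up to a constant. Theorem \ref{order} shows that $O(D^2\ln D)$ subspaces force an excess of order $k/D$, and that for large $D$, all $p\geq D^3$ and all $k$,
\[
  \ex(k,p,D)\asymp\frac kD+\frac{\ln p}{\ln\big(2+\frac{D\ln p}{k+\ln p}\big)}.
\]
Theorem \ref{constant} shows that a number of subspaces independent of $k$ already forces the Gaussian constant $\big(\frac{D+1}{D-1}\big)^2$, up to any prescribed error.

The closest earlier result we know to the upper bound is Ball's complex plank theorem \cite{ball}. It gives a $\sqrt p$-embedding of any $p$ lines into $\mathbb{C}=\mathbb{R}^2$, which is the case $k=1$. Ortega-Moreno \cite{om} proved that theorem by maximizing a product of linear forms, and Glazyrin, Karasev and Polyanskii \cite{gkp} extended the method to polynomials. We borrow this idea, with determinants in place of linear forms; power means of such volumes are studied by Peregudin \cite{per}. The complex proofs rest on the maximum modulus principle. Over the reals we use the extra dimensions instead, to find a rotation under which each determinant separately is stationary. Our lower bounds for large $p$ follow the scheme used for vectors by Larsen and Nelson \cite{ln}: coordinate directions bound the norm of $H$, and random ones defeat a net of matrices.

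\section{preliminaries}
Since the maps are linear, we may translate the affine subspaces to the origin. From now on all subspaces are linear. We write $P_E$ for the orthogonal projection onto $E$, $\|\cdot\|$ for the operator norm, and $s_1\geq s_2\geq\ldots$ for singular values. A Gaussian matrix has i.i.d. $N(0,1)$ entries.

\begin{definition}
Let $m(k,p,D)$ be the least $m$ such that, for every $n$, every family of at most $p$ subspaces of $\ell_2^n$ of dimension at most $k$ has a $D$-embedding into $\ell_2^m$. Put $\ex(k,p,D)=m(k,p,D)-k$.
\end{definition}

We use two elementary facts. For $0<\delta<1$, any subset of the unit ball of an $N$-dimensional normed space contains a $\delta$-net of at most $(3/\delta)^N$ points. If $\ell_2^n$ is an orthogonal sum of $N$ subspaces on each of which $H$ is a contraction, then $\|H\|\leq\sqrt N$.

\begin{lemma}\label{easy}
For all $k,p\geq1$ and $D\geq2$ we have $\ex(k,p,D)\geq\frac{\ln p}{\ln(12D)}-2$.
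\end{lemma}
\proof The excess is nondecreasing in $k$. Indeed, let $H$ be a $D$-embedding of the subspaces $W_l\oplus\mathbb{R}e_{n+1}$, and let $P$ be the orthogonal projection onto $(He_{n+1})^\perp$. Since $\|PHx\|_2=\min_t\|H(x+te_{n+1})\|_2$, the map $PH$ is a $D$-embedding of the $W_l$ into one dimension fewer.

So let $k=1$ and $n=\lfloor\ln p/\ln(12D)\rfloor$, where we may assume $n\geq1$. Take the lines through a $\frac1{4D}$-net of $S^{n-1}$ with at most $p$ points. A $D$-embedding $H$ of these lines has $\|H\|\leq2$. If $H$ had a nonzero kernel, some point of the net would satisfy $\|Hx\|_2\leq\frac1{2D}$. Hence $m\geq n$. \qed

The first part of the next theorem follows from Gordon's inequalities \cite{gordon85}; see Theorem II.13 in \cite{ds}. The second comes from Chen and Dongarra \cite{cd}; see Proposition A.3 in \cite{hmt} (for $k=1$ it is the Chernoff bound for $\chi^2$). The third is due to Szarek \cite{szarek}.

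\begin{theorem}\label{gauss}
Let $G$ be an $m\times k$ Gaussian matrix, $m\geq k$, and put $d=m-k+1$.\\
1. For $t>0$, each of the events $s_1(G)\geq\sqrt m+\sqrt k+t$ and $s_k(G)\leq\sqrt m-\sqrt k-t$ has probability at most $e^{-t^2/2}$.\\
2. For $\eta>0$, $Pr\big(s_k(G)\leq\eta d/\sqrt m\big)\leq(e\eta)^d$.\\
3. There are absolute constants $c_1,c_2\geq1$ and $c_3>0$ such that if $\widetilde G$ is an $m\times m$ Gaussian matrix and $1\leq j\leq m/2$, then
\[
  Pr\big(s_{m-j}(\widetilde G)\geq c_1j/\sqrt m\big)\leq c_2e^{-c_3j^2}.
\]
\end{theorem}

We also need the theorem of Marchenko and Pastur \cite{mp}.

\begin{theorem}\label{mp}
Let $G$ be an $m\times k$ Gaussian matrix, where $k\to\infty$ and $m/k\to\lambda>1$. Then the empirical distribution of the $k$ singular values of $G/\sqrt k$ converges in probability to a fixed law whose support is $[\sqrt\lambda-1,\sqrt\lambda+1]$.
\end{theorem}

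Two further estimates are proved in the appendix.

\begin{proposition}\label{app}
1. Let $G$ be an $m\times k$ Gaussian matrix with $2\leq k\leq m\leq2k$, and put $d=m-k+1$. Then for $0<\eta\leq1$
\[
  Pr\big(s_k(G)<\eta d/\sqrt m\big)\geq(\eta/500)^d.
\]
2. Let $\lambda>1$ and $0<a<b$ with $\frac ba<\frac{\sqrt\lambda+1}{\sqrt\lambda-1}$. There is $c=c(\lambda,a,b)>0$ such that the following holds for all $k\geq k_0(\lambda,a,b)$: If $B$ is a fixed $\lfloor\lambda k\rfloor\times n$ matrix with $\|B\|\leq1$ and $A$ is an $n\times k$ Gaussian matrix, then
\[
  Pr\big(s_i(BA/\sqrt k)\in[a,b]\mbox{ for all }1\leq i\leq k\big)\leq e^{-ck^2}.
\]
\end{proposition}

\section{Large distortion embeddings with few extra dimensions}

\begin{definition}
Let $W\neq\{0\}$ and $E$ be subspaces of $\ell_2^n$, and let the columns of $A$ form an orthonormal basis of $W$. Put
\[
  \Delta(W,E)=\det(A^TP_EA).
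\]
\end{definition}

Thus $\Delta(W,E)>0$ exactly when $P_E$ is injective on $W$. We first compute how $\Delta$ changes when one direction of $E$ is rotated out of $E$.

\begin{proposition}\label{rotate}
Assume $\Delta(W,E)>0$. Let $Q$ be the orthogonal projection onto the orthogonal complement of $P_EW$ in $E$. For a unit vector $v\in E^\perp$, let $a$ be the unique vector in $P_EW$ such that
\begin{equation}\label{defa}
  \langle a,x\rangle=\langle v,x\rangle\qquad\mbox{for all }x\in W.
\end{equation}
For a unit vector $\xi\in E$ and $\tau\in\mathbb{R}$ put $E_\tau=(E\cap\xi^\perp)\oplus\mathbb{R}(\xi+\tau v)$. Then
\begin{equation}\label{ratio}
  \frac{\Delta(W,E_\tau)}{\Delta(W,E)}=
  \frac{(1+\tau\langle a,\xi\rangle)^2+\tau^2(1+\|a\|_2^2)\|Q\xi\|_2^2}{1+\tau^2}.
\end{equation}
\end{proposition}
\proof Put $S=A^TP_EA$. Then $a=P_EAS^{-1}A^Tv$, and $U=P_EAS^{-1/2}$ is an isometry onto $P_EW$. Let $c=(1+\tau^2)^{-1/2}$ and $s=\tau c$, so that
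\[
  P_{E_\tau}=P_E-\xi\xi^T+(c\xi+sv)(c\xi+sv)^T.
\]
The map $US^{-1/2}A^T$ takes $\xi$ to $u=\xi-Q\xi$ and takes $v$ to $a$. Hence, with $w=cu+sa$, the left side of \eqref{ratio} equals
\[
  \det(I-uu^T+ww^T)=(1-\|u\|_2^2)(1+\|w\|_2^2)+\langle u,w\rangle^2.
\]
Write $q=\|Q\xi\|_2^2=1-\|u\|_2^2$ and $\alpha=\langle a,\xi\rangle=\langle a,u\rangle$. The last expression is
\[
  q\big(1+c^2(1-q)+2cs\alpha+s^2\|a\|_2^2\big)+\big(c(1-q)+s\alpha\big)^2.
\]
Since $c^2+s^2=1$, this equals $(c+s\alpha)^2+s^2q(1+\|a\|_2^2)$. \qed

\begin{theorem}\label{plank}
Let $p\geq2$, let $\{W_l\}_{l=1}^p$ be subspaces of $\ell_2^n$ of dimension at most $k$, and let $t_1,\ldots,t_p>0$ with $\sum_{l=1}^pt_l=1$.\\
1. There is a subspace $E$ of dimension at most $k+p-1$ such that for all $1\leq l\leq p$ and $x\in W_l$
\[
  \|P_Ex\|_2^2\geq t_l\|x\|_2^2.
\]
2. For every integer $r\geq2$ there is a subspace $E$ of dimension at most $k+r$ such that for all $1\leq l\leq p$ and $x\in W_l$
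\[
  \Big(1+\frac{p-1}{r-1}\Big)\|P_Ex\|_2^2\geq t_l\|x\|_2^2.
\]
\end{theorem}
\proof In part 1 put $r=p-1$. We may assume that $n>k+r$ and that all $W_l$ are nonzero. Let $E$ maximize
\[
  \prod_{l=1}^p\Delta(W_l,E)^{t_l}
\]
over the subspaces of dimension $k+r$. The maximum exists by compactness. It is positive, because a generic $E$ satisfies $E^\perp\cap W_l=\{0\}$ for all $l$.

Fix a unit vector $v\in E^\perp$, and let $a_l$ and $Q_l$ be given by Proposition \ref{rotate} for $W_l$. Note that $Q_l$ has rank at least $r$ and that $Q_la_l=0$. For a unit vector $\xi\in E$, \eqref{ratio} gives
\[
  \ln\frac{\Delta(W_l,E_\tau)}{\Delta(W_l,E)}=2\tau\langle a_l,\xi\rangle+
  \tau^2\Big((1+\|a_l\|_2^2)\|Q_l\xi\|_2^2-\langle a_l,\xi\rangle^2-1\Big)+O(\tau^3).
\]
Multiply by $t_l$ and sum over $l$. Since $E$ is a maximizer, we obtain
\begin{equation}\label{first}
  \sum_{l=1}^pt_la_l=0
\end{equation}
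and, for every unit vector $\xi\in E$,
\begin{equation}\label{second}
  \sum_{l=1}^pt_l(1+\|a_l\|_2^2)\|Q_l\xi\|_2^2\leq1+\sum_{l=1}^pt_l\langle a_l,\xi\rangle^2.
\end{equation}

It suffices to bound $t_l(1+\|a_l\|_2^2)$ uniformly in $v$. Indeed, given $x\in W_l$, choose $v$ with $P_{E^\perp}x=\|P_{E^\perp}x\|_2\,v$. By \eqref{defa}, $\|P_{E^\perp}x\|_2=\langle a_l,P_Ex\rangle$, and therefore
\[
  \|x\|_2^2\leq(1+\|a_l\|_2^2)\|P_Ex\|_2^2.
\]

\noindent\textbf{1. The proof of $t_l(1+\|a_l\|_2^2)\leq1$ when $r=p-1$}\\
Fix $l$. By \eqref{first}, the span of $a_1,\ldots,a_p$ is spanned by $a_l$ and $p-2$ of the other vectors. The range of $Q_l$ is orthogonal to $a_l$ and has dimension at least $p-1$. So it contains a unit vector $\xi$ orthogonal to all of $a_1,\ldots,a_p$. For this $\xi$ the right side of \eqref{second} is $1$, and the left side is at least $t_l(1+\|a_l\|_2^2)$.

\medskip
\noindent\textbf{2. The proof of $t_l(1+\|a_l\|_2^2)\leq1+\frac{p-1}{r-1}$ when $r\geq2$}\\
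Put $\mu=\sum_lt_l\|a_l\|_2^2$, and choose an $r$-dimensional subspace $V_l$ in the range of each $Q_l$. Sum \eqref{second} over an orthonormal basis of $V_1+\cdots+V_p$, which has at most $pr$ elements. This gives $r(1+\mu)\leq pr+\mu$, that is, $\frac\mu r\leq\frac{p-1}{r-1}$. Summing \eqref{second} over an orthonormal basis of $V_l$ alone gives $rt_l(1+\|a_l\|_2^2)\leq r+\mu$, and the bound follows. \qed

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $D\geq2$ and $k,p\geq1$.\\
1. If $p\leq D^2$ then $m(k,p,D)\leq k+p-1$.\\
2. If $p>D^2$ then $m(k,p,D)\geq k+\lfloor k/D^2\rfloor$.\\
In particular, $\sup_k\ex(k,p,D)$ is finite if and only if $p\leq D^2$.
\end{theorem}
\proof 1. The case $p=1$ is clear. For $p\geq2$ take $H=P_E$, where $E$ is given by Theorem \ref{plank} part 1 with $t_l=1/p$.

2. Put $q=\lfloor D^2\rfloor+1$, so that $5\leq q\leq p$, and put $r=\lfloor k/(q-1)\rfloor\geq\lfloor k/D^2\rfloor$. We may assume $r\geq1$. Let $n=k+r$. Since $n\geq qr$, there is an orthogonal decomposition $\ell_2^n=F_1\oplus\cdots\oplus F_q$ with $\dim F_l\geq r$ for all $l$. The subspaces $W_l=F_l^\perp$ have dimension at most $k$. We show that every $D$-embedding $H$ of them is injective, which gives $m\geq n$.

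Suppose $Hx=0$ for a unit vector $x$. Write $x=\sum_{l=1}^qx_lf_l$ with unit vectors $f_l\in F_l$. Every $x_l$ is nonzero, since otherwise $x\in W_l$. Let $B=(\langle Hf_i,Hf_j\rangle)_{i,j=1}^q$, with eigenvalues $0=\beta_1\leq\cdots\leq\beta_q$.

We first bound $\tr B$ from above. Let $u,u'\in\mathbb{R}^q$ be orthonormal eigenvectors for $\beta_{q-1}$ and $\beta_q$. They have the same norm, so there is $l$ with $u_l\neq0$ and $|u_l|\geq|u_l'|$. The vector $y=u_lu'-u_l'u$ is nonzero and has $y_l=0$. Thus $\sum_iy_if_i\in W_l$, and
\[
  \|y\|_2^2\geq\langle By,y\rangle=u_l^2\beta_q+(u_l')^2\beta_{q-1}
  \geq\frac{\beta_{q-1}+\beta_q}{2}\|y\|_2^2.
\]
Hence $\beta_{q-1}+\beta_q\leq2$, and $\beta_i\leq1$ for $i<q$. Since $\beta_1=0$, we get $\tr B\leq q-1$.

On the other hand, $z_l=f_l-x/x_l$ belongs to $W_l$ and satisfies $Hz_l=Hf_l$ and $\|z_l\|_2^2=x_l^{-2}-1$. By the Cauchy--Schwarz inequality $\sum_lx_l^{-2}\geq q^2$, so
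\[
  q-1\geq\tr B=\sum_{l=1}^q\|Hz_l\|_2^2\geq\frac1{D^2}\sum_{l=1}^q(x_l^{-2}-1)\geq\frac{q(q-1)}{D^2}.
\]
This contradicts $q>D^2$. \qed

\begin{remark}
Below the threshold fewer extra dimensions suffice. By Theorem \ref{plank} part 2, if $2\leq p<D^2$ then for every $k$
\[
  \ex(k,p,D)\leq1+\Big\lceil\frac{p(p-1)}{D^2-p}\Big\rceil.
\]
\end{remark}

\begin{remark}
Nonlinear maps cannot change the order of the threshold. Take the subspaces $W_l=F_l^\perp$ of the last proof, now with $q>2D^2+1$, and let $\Phi:\cup_lW_l\longrightarrow\ell_2^m$ be any map with $\frac1D\|x-y\|_2\leq\|\Phi(x)-\Phi(y)\|_2\leq\|x-y\|_2$ on each $W_l$. We claim that still $m\geq n$.

For $x\in W_i$ and $y\in W_j$, the point $z=P_{W_j}x$ lies in $W_i\cap W_j$, and $x-z$ is orthogonal to $z-y$. So $\Phi$ is $\sqrt2$-Lipschitz, and by Kirszbraun's theorem it extends to $\ell_2^n$ with the same constant. If $m<n$, the Borsuk--Ulam theorem gives a unit vector $x$ with $\Phi(x)=\Phi(-x)$. Choose $l$ with $\|P_{F_l}x\|_2^2\leq1/q$. Comparing the values of $\Phi$ at $\pm P_{W_l}x$ gives $\frac1D\sqrt{1-1/q}\leq\sqrt{2/q}$, a contradiction.
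\end{remark}

For larger $p$, random subspaces give stronger lower bounds. The next lemma reduces them to estimates on the smallest singular value.

\begin{lemma}\label{random}
Let $k\leq m\leq2k$, $D\geq2$ and $p>20$. For an $m\times k$ Gaussian matrix $G$ put
\[
  \rho=Pr\Big(s_k(G)<\frac{\sqrt m}{20D}\Big),\qquad
  \theta=\min\Big\{2(1-\rho),\,1-\frac\rho2\Big\}.
\]
If $\theta^{p-20}(30D)^{10m^2}<1$ then $m(k,p,D)>m$.
\end{lemma}
\proof Let $n=10m$ and let $W$ be the range of an $n\times k$ Gaussian matrix $A$. For an $m\times n$ matrix $V$ with orthonormal rows, let $\Lambda_V$ be the event that $\|Vx\|_2\geq\frac1{10D}\|x\|_2$ for all $x\in W$. We claim that $Pr(\Lambda_V)\leq\theta$.

By rotation invariance we may assume that $G=VA$ consists of the first $m$ rows of $A$. Let $G'$ consist of the other $9m$ rows. We have $s_k(A)\geq s_k(G')$, and by Theorem \ref{gauss} part 1, $s_k(G')\geq\sqrt m/2$ with probability at least $\frac12$. The subspace $W$ is independent of the singular values of $A$, again by rotation invariance. Hence
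\[
  \frac12Pr(\Lambda_V)\leq Pr\big(\Lambda_V\cap\{s_k(A)\geq\sqrt m/2\}\big)\leq1-\rho.
\]
Also, $\Lambda_V$ fails if $s_k(G)<\frac{\sqrt m}{20D}$ and $s_k(G')\geq\sqrt m/2$. These two events are independent, so $Pr(\Lambda_V)\leq1-\rho/2$. This proves the claim.

Among the matrices $V$ take a $\frac1{10D}$-net in the operator norm, of size at most $(30D)^{10m^2}$. By the claim and a union bound, applied to $p-20$ independent copies of $W$, there are $p-20$ subspaces such that for each $V$ in the net $\Lambda_V$ fails for one of them. Since $n\leq20k$, we can add at most $20$ subspaces of dimension at most $k$ whose orthogonal sum is $\ell_2^n$.

Suppose $H:\ell_2^n\longrightarrow\ell_2^m$ is a $D$-embedding of this family. Then $\|H\|\leq\sqrt{20}<5$. Choose $V$ whose row space contains that of $H$. Then $\|Vx\|_2\geq\frac15\|Hx\|_2\geq\frac1{5D}\|x\|_2$ on all the subspaces. The nearest element $V'$ of the net satisfies $\|V'x\|_2\geq\frac1{10D}\|x\|_2$ on all of them, a contradiction. \qed

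\begin{theorem}\label{order}
There are positive absolute constants $c_4,c_5,c_6,D_0$ such that the following holds for every $k\geq1$:\\
1. If $D\geq2$ and $p\geq c_4D^2\ln D$ then $\ex(k,p,D)\geq\lfloor c_5k/D\rfloor$.\\
2. If $D\geq D_0$ and $p\geq D^3$ then $c_6\Theta\leq\ex(k,p,D)\leq36\Theta$, where
\[
  \Theta=\frac kD+\frac{\ln p}{\ln(2+R)},\qquad R=\frac{D\ln p}{k+\ln p}.
\]
The upper bound holds for all $p\geq4$, and is given by a Gaussian matrix.
\end{theorem}
\proof We treat the three estimates in turn.

\medskip
\noindent\textbf{1. The proof of part 1}\\
Put $j=\lfloor k/(20c_1D)\rfloor$ and $m=k+j$. Let $j_0\geq1$ be an absolute constant with $2c_2\leq e^{c_3j_0^2/2}$, and let $c_5=1/(40c_1j_0)$. If $j<j_0$ then $\lfloor c_5k/D\rfloor=0$, so assume $j\geq j_0$.

Regard the matrix $G$ of Lemma \ref{random} as $k$ columns of an $m\times m$ Gaussian matrix $\widetilde G$. Then $s_k(G)\leq s_{m-j}(\widetilde G)$. Moreover $c_1j/\sqrt m\leq\sqrt m/(20D)$ and $j\geq m/(80c_1D)$. Theorem \ref{gauss} part 3 gives
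\[
  \theta\leq2c_2e^{-c_3j^2}\leq\exp\Big(-\frac{c_3m^2}{2(80c_1D)^2}\Big).
\]
If $c_4$ is large enough then Lemma \ref{random} applies, and $\ex(k,p,D)>j\geq\lfloor c_5k/D\rfloor$.

\medskip
\noindent\textbf{2. The proof of $\ex(k,p,D)\geq c_6\Theta$}\\
Write $X=\ex(k,p,D)$. For $D_0$ large we have $\ln(12D)\leq\frac65\ln D$, so Lemma \ref{easy} and $p\geq D^3$ give
\begin{equation}\label{X}
  X\geq\frac{\ln p}{6\ln D}.
\end{equation}
In particular $X\geq1$. For $D_0$ large, part 1 also applies and gives $2X\geq c_5k/D$. It remains to bound the second term of $\Theta$ by a multiple of $X$. Put $R_0=40000$.

\textbf{Case 1:} $k\leq\ln p$. Then $R\geq D/2$, so $\ln(2+R)\geq\frac12\ln D$ and \eqref{X} suffices.

\textbf{Case 2:} $k>\ln p$ and $R\leq R_0$. Then $\ln p\leq2R_0k/D$, so the second term of $\Theta$ is at most a constant times the first.

\textbf{Case 3:} $k>\ln p$ and $R>R_0$. Put $d=\lfloor\ln p/(12\ln R)\rfloor$. Since $X\geq1$, it suffices to prove $X\geq d$, and we may assume $d\geq1$. Let $m=k+d-1\leq2k$ and $\eta=1/(40R)$. We have
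\[
  \frac{m}{Dd}\geq\frac{k}{D\ln p}\geq\frac1{2R},
\]
so $\eta d/\sqrt m\leq\sqrt m/(20D)$. By Proposition \ref{app} part 1,
\[
  \frac\rho2\geq(R_0R)^{-d}\geq R^{-2d}\geq p^{-1/6}.
\]
Since $R>1$, we have $m\leq2k\leq2D\ln p\leq2p^{1/3}\ln p$. Hence
\[
  \theta^{p-20}(30D)^{10m^2}\leq
  \exp\Big(-(p-20)p^{-1/6}+40p^{2/3}(\ln p)^2\ln(30p)\Big),
\]
which is less than $1$ for $D_0$ large. Lemma \ref{random} gives $X\geq d$.

\medskip
\noindent\textbf{3. The proof of $\ex(k,p,D)\leq36\Theta$}\\
We may assume that the subspaces have dimension exactly $k$. Put $d=\lceil36\Theta\rceil$, $m=k+d-1$ and $u=k+\ln p$, and take an $m\times n$ Gaussian matrix. We use Theorem \ref{gauss} parts 1 and 2, and $4p\leq p^2$. With probability at least $\frac12$, the restrictions of the matrix to all the $W_l$ have their singular values between $\frac{d}{e\sqrt m}p^{-2/d}$ and $2\sqrt m+2\sqrt{\ln p}$. The ratio of these bounds is at most
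\begin{equation}\label{dist}
  \frac{e(3m+\ln p)}{d}\,p^{2/d}\leq9\Big(1+\frac ud\Big)(2+R)^{1/18}.
\end{equation}
Since $R\leq D$, $\ln(2+D)\leq D$ and $\ln p=uR/D$, we have
\[
  \Theta\geq\frac uD\max\Big\{1,\frac R{\ln(2+R)}\Big\}\geq\frac u{2D}\sqrt{2+R}.
\]
Thus \eqref{dist} is at most $9(2+D)^{1/18}+D/2$, which is at most $D$ for $D_0$ large. So a multiple of the matrix is a $D$-embedding, and $m-k\leq36\Theta$. \qed

Finally, the Gaussian coefficient of $k$ is itself optimal in the limit.

\begin{theorem}\label{constant}
For every $D>1$
\[
  \lim_{p\to\infty}\liminf_{k\to\infty}\frac{m(k,p,D)}k=
  \lim_{p\to\infty}\limsup_{k\to\infty}\frac{m(k,p,D)}k=\Big(\frac{D+1}{D-1}\Big)^2.
\]
\end{theorem}
\proof Denote the right side by $\lambda_D$. For $\lambda>1$ put $\kappa(\lambda)=\frac{\sqrt\lambda+1}{\sqrt\lambda-1}$. This function is decreasing and $\kappa(\lambda_D)=D$. By Theorem \ref{gauss} part 1, $\limsup_km(k,p,D)/k\leq\lambda_D$ for each fixed $p$. Since $m(k,p,D)$ is nondecreasing in $p$, it remains to fix $1<\lambda<\lambda_D$ and to find $p$ such that $m(k,p,D)>\lambda k$ for all large $k$.

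Choose $\delta>0$ so small that $a=\frac1D-3\delta$ and $b=1+3\delta$ satisfy $a>0$ and $b/a<\kappa(\lambda)$. Let $c$ be given by Proposition \ref{app} part 2. Choose integers $N\geq\max\{\lambda,4/\delta^2\}$ and $q>c^{-1}\lambda N\ln(3\sqrt N/\delta)$, and put $p=q+N$. None of these numbers depends on $k$.

Let $m=\lfloor\lambda k\rfloor$ and $n=Nk$, and let $A_1,\ldots,A_q$ be independent $n\times k$ Gaussian matrices. Take a $\delta/\sqrt N$-net of the $m\times n$ matrices of norm at most $1$, of size at most $(3\sqrt N/\delta)^{\lambda Nk^2}$. By Theorem \ref{gauss} part 1 and Proposition \ref{app} part 2, both of the following hold with probability tending to $1$:
\begin{itemize}
\item[(i)] All singular values of every $A_l/\sqrt n$ lie in $[1-\delta,1+\delta]$.
\item[(ii)] For every $B$ in the net, some $BA_l/\sqrt k$ has a singular value outside $[a,b]$.
\end{itemize}
Fix such matrices. Our family consists of their ranges and of $N$ mutually orthogonal $k$-dimensional subspaces.

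Suppose $H:\ell_2^n\longrightarrow\ell_2^m$ is a $D$-embedding of this family. Then $\|H\|\leq\sqrt N$, so the net contains $B$ with $\|B-H/\sqrt N\|\leq\delta/\sqrt N$. By (i), the singular values of $HA_l/\sqrt n$ lie in $[\frac1D-\delta,1+\delta]$, and
\[
  \Big\|\frac{BA_l}{\sqrt k}-\frac{HA_l}{\sqrt n}\Big\|\leq\frac{\delta\|A_l\|}{\sqrt n}\leq2\delta.
\]
So all singular values of every $BA_l/\sqrt k$ lie in $[a,b]$, contrary to (ii). \qed

\begin{remark}
Two points are left open. We do not know whether the excess $p-1$ in Theorem \ref{main} can be replaced by an absolute constant. Also, for $D^2<p<c_4D^2\ln D$ and $k\to\infty$, our results only place the excess between the orders $k/D^2$ and $k/D$.
\end{remark}

\section{Appendix}

\textbf{Proof of Proposition \ref{app}:}\\
1. Write $G=(G_1,g)$, where $g$ is the last column. Put $y=(G_1^TG_1)^{-1}G_1^Tg$ and $x=(-y,1)$. Then $Gx$ is the projection of $g$ onto the orthogonal complement of the range of $G_1$, which has dimension $d$. Conditionally on $G_1$, the vectors $Gx$ and $y$ are independent and $\|Gx\|_2^2$ has the $\chi^2_d$ law. Hence $\|Gx\|_2$ is independent of $y$. A standard Gaussian variable lies in $[-t,t]$ with probability at least $t/3$ when $t\leq1$, so
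\begin{equation}\label{num}
  Pr\big(\|Gx\|_2\leq\eta\sqrt d/6\big)\geq(\eta/18)^d.
\end{equation}

The variable $\|y\|_2^2$ is distributed as $\langle(G_1^TG_1)^{-1}h,h\rangle$, where $h$ is an independent standard Gaussian vector in $\mathbb{R}^{k-1}$. By rotation invariance we may replace $h$ by $\|h\|_2e_1$. The first diagonal entry of $(G_1^TG_1)^{-1}$ is the reciprocal of the squared distance from the first column of $G_1$ to the span of the others. Thus $\|y\|_2^2$ is distributed as a ratio $\chi^2_{k-1}/\chi^2_{d+1}$ of independent variables.

By the Paley--Zygmund inequality the numerator is at least $(k-1)/2$ with probability at least $\frac1{12}$. By Markov's inequality the denominator is at most $2(d+1)$ with probability at least $\frac12$. So with probability at least $\frac1{24}$
\[
  \|x\|_2^2>\frac{k-1}{4(d+1)}\geq\frac m{36d}.
\]
Since $s_k(G)\leq\|Gx\|_2/\|x\|_2$, this and \eqref{num} give
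\[
  Pr\big(s_k(G)<\eta d/\sqrt m\big)\geq\frac1{24}(\eta/18)^d\geq(\eta/500)^d.
\]
2. Let $m=\lfloor\lambda k\rfloor$ and $f(t)=\mathrm{dist}(\sqrt t,[a,b])^2$. The derivative of $f$ equals $1-a/\sqrt t$ for $t<a^2$, vanishes on $[a^2,b^2]$, and equals $1-b/\sqrt t$ for $t>b^2$. So $f$ is convex on $[0,\infty)$, and therefore $S\longmapsto\tr f(S)$ is convex on the positive semidefinite matrices. Put
\[
  \varphi(A)=\Big(\sum_{i=1}^k\mathrm{dist}\big(s_i(BA/\sqrt k),[a,b]\big)^2\Big)^{1/2}
  =\Big(\tr f\big(A^TB^TBA/k\big)\Big)^{1/2}.
\]
We must estimate $Pr(\varphi(A)=0)$.

Let $\sigma_1^2,\ldots,\sigma_m^2$ be the eigenvalues of $BB^T$ and let $\sigma^2$ be their mean, with $\sigma\geq0$. Let $G$ be an $m\times k$ Gaussian matrix with rows $g_i$. Then $A^TB^TBA$ is distributed as $\sum_i\sigma_i^2g_ig_i^T$, and this law does not change when the $\sigma_i$ are permuted. Averaging over the permutations and using convexity, we obtain
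\begin{equation}\label{flat}
  \mathbb{E}\varphi(A)^2\geq\mathbb{E}\,\tr f(\sigma^2G^TG/k).
\end{equation}

Choose $\sqrt\lambda-1<s_-<s_+<\sqrt\lambda+1$ with $s_+/s_->b/a$. By Theorem \ref{mp} there is $\gamma>0$ such that for large $k$, with probability at least $\frac12$, the matrix $G/\sqrt k$ has at least $\gamma k$ singular values below $s_-$ and at least $\gamma k$ above $s_+$. Whatever $\sigma$ is,
\[
  \max\{a-\sigma s_-,\ \sigma s_+-b\}\geq\frac{as_+-bs_-}{s_++s_-}=:\beta>0.
\]
Hence \eqref{flat} gives $\mathbb{E}\varphi(A)^2\geq\gamma\beta^2k/2$.

The vector of singular values is a $1$-Lipschitz function of the matrix in the Hilbert--Schmidt norm, and $\|B\|\leq1$. So $\varphi$ is $k^{-1/2}$-Lipschitz. By the Gaussian Poincar\'e inequality its variance is at most $1/k$, and thus $(\mathbb{E}\varphi(A))^2\geq\gamma\beta^2k/4$ for large $k$. Gaussian concentration now gives
\[
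  Pr(\varphi(A)=0)\leq\exp\Big(-\frac k2(\mathbb{E}\varphi(A))^2\Big)\leq\exp\Big(-\frac{\gamma\beta^2k^2}8\Big).
\]
\qed

\end{document}
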